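# Exact Non-projective Sibling Parsing Is Polynomial for Every Fixed Finite-State Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order non-projective dependency parsing is NP-hard when the scores are part of the input. We show that the hardness disappears when the feature set is fixed, as the grammar is in the usual analysis of parsing algorithms. For every fixed finite set of finite-state sibling features, the best tree, the partition function and the arc marginals over all non-projective trees can be computed exactly in time polynomial in the sentence length $n$. This covers any finite list of indicator features built from the templates of McDonald and Pereira (2006). The core algorithm takes $n^{O(q)}$ operations, where $q$ is the number of states of an automaton that computes the scores. For realistic models $q$ is very large, and under the Exponential Time Hypothesis the exponent cannot be made $o(q)$. For a fixed Lipschitz scorer on bounded word vectors of fixed dimension, we obtain a polynomial-time parser that loses at most any fixed $\varepsilon$ per word. We also show that with secondary parents, or with a feature that compares the positions of grandparent and grandchild, parsing is NP-hard for a single fixed model.

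## 1 Introduction

A dependency tree assigns a head to each word of a sentence. In many languages the arcs may cross, so a parser has to consider non-projective trees. If arcs are scored independently, the best such tree is a maximum spanning arborescence (McDonald et al., 2005), and the partition function is a determinant (Koo et al., 2007; Smith and Smith, 2007; McDonald and Satta, 2007).

McDonald and Pereira (2006) improved accuracy by also scoring pairs of adjacent siblings. They proved that non-projective parsing then becomes NP-hard, and so they approximated it by hill climbing from the best projective tree. Later work has used relaxations that need not be tight (Koo et al., 2010), or has restricted the trees and the factors (Pitler, 2014). A recent survey describes unrestricted graph-based parsing as intractable for all but very simple feature models (Gómez-Rodríguez and Alemany-Puig, 2026).

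The hardness proof, however, builds a new score table for each instance. A trained parser has one finite list of features, and only the sentence varies. For grammar formalisms this distinction is familiar. Each linear context-free rewriting system can be parsed in polynomial time, although recognition is NP-hard when the grammar is part of the input (Satta, 1992; Kuhlmann, 2013).

In this paper we show that sibling models are polynomial in the same sense, with no restriction on crossing arcs. The algorithm is exact, and it counts trees as well as optimizing over them. We determine its exponent up to a constant factor under the Exponential Time Hypothesis (ETH), and we derive approximation guarantees for models with continuous word vectors. We then show that the two extensions studied by McDonald and Pereira behave differently: sibling features are tractable for every fixed finite-state model, while adding secondary parents is NP-hard for one such model.

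We build on several known ideas. Our automata extend the head automata of Alshawi (1996) and Eisner (2000). Lemma 2 is a multilinear case of multivariate Lagrange inversion (Good, 1960; Gessel, 1987). Recording only how many objects of each type are pending is the idea behind polynomial algorithms for shuffle languages (Jędrzejowicz and Szepietowski, 2001) and for permanents of fixed rank (Barvinok, 1996). The closest precedents that also enforce connectivity are algorithms for graphs of bounded clique-width (Makowsky et al., 2006; Bergougnoux et al., 2020). We have not found these methods applied to the sibling model. Our technical step is to turn the Lagrange determinant into a banded one, from which the required coefficient can be extracted in a single pass over the sentence.

## 2 Second-Order Parsing with a Fixed Model

Let $x=x_0x_1\cdots x_n$ be a sentence, where $x_0$ is a root symbol and $n\ge2$. A tree $y$ is an arborescence on $\{0,\dots,n\}$ rooted at $0$. Each word $j\ge1$ contributes one *factor* $(i,k,j)$. Here $i$ is the head of $j$, and $k$ is the dependent of $i$ nearest to $j$ among those strictly between $i$ and $j$. We write $k=-$ if there is none. The score of a tree is

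$$s(x,y)=\sum_{(i,k,j)\in y}\mathbf w\cdot\mathbf f(i,k,j).$$

An $m$th-order factor similarly contains a head, a dependent, and up to $m-1$ preceding dependents on the same side. The *feature vector* of a tree is the sum of $\mathbf f$ over its factors.

### 2.1 Finite-State Features

Let $\Sigma$ be a finite vocabulary, and let $\mu:\Sigma^*\to M$ be a homomorphism to a finite monoid. The positions of a factor cut the sentence into segments, some possibly empty. The *description* of the factor consists of its direction, the words at its positions, and the values of $\mu$ on the segments. A feature is *finite-state* if, for some $\mu$, it is a $0/1$ function of the description. Finitely many such features can share one $\mu$, by taking a product.

The features of McDonald and Pereira test words, tags, neighboring tags, tags between the head and the dependent, direction and distance. Any finite list of such indicators is finite-state. Take $\Sigma$ to be the word–tag pairs, with one symbol for all words that no feature mentions. Let $\mu$ record the set of tags in a string, together with its first $c$ and last $c$ symbols, for a sufficiently large constant $c$. This also determines the length of any string shorter than $c$. Features with unbounded values, such as the *number* of intervening verbs, are not covered.

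**Theorem 1.** *Fix an order $m$ and $d$ finite-state features. The following can be computed over all non-projective trees, in time polynomial in $n$ and the bit length of the parameters:*

1. *the number of trees with each feature vector;*
2. *a highest scoring tree, for any rational $\mathbf w$;*
3. *the partition function and all arc marginals, for any positive rational values of the potentials $e^{w_1},\dots,e^{w_d}$.*

The degree of the polynomial depends on the features. The proof is completed in Section 4.

### 2.2 Scanning Head Automata

We work with a more general kind of model. Each head runs two weighted automata outward, one in each direction. An automaton reads every word on its side, and either skips it or takes it as a dependent.

Formally, a *scanning model of width $q$* over a commutative ring gives, for each position $j$:

- row vectors $a_j,\bar a_j$ of length $q$, which start the right and left automata of $j$;
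- $q\times q$ matrices $A_j,\bar A_j$ for skipping $j$, and $B_j,\bar B_j$ for taking $j$.

It also gives final column vectors $b,\bar b$. The matrices may depend on the position and the sentence in any way, but all heads share them.

Introduce variables $z_0,\dots,z_n$, and put

$$C_j=A_j+z_jB_j,\qquad \bar C_j=\bar A_j+z_j\bar B_j,$$

$$v_j=C_{j+1}\cdots C_n\,b,\qquad u_j=\bar C_{j-1}\cdots\bar C_0\,\bar b .$$

Thus $v_{j-1}=C_jv_j$ and $u_{j+1}=\bar C_ju_j$. The *head polynomial* of $i$ is

$$F_i=(\bar a_iu_i)(a_iv_i)=\sum_S\omega_i(S)\,z^S,\qquad z^S=\prod_{j\in S}z_j .$$

It is multilinear and does not contain $z_i$. The coefficient $\omega_i(S)$ is the weight of giving $i$ exactly the dependents $S$.

The weight of a directed forest is $\prod_i\omega_i(S_i)$, where $S_i$ is the set of dependents of $i$. Let $Z_U$ be the total weight of the forests in which exactly the positions in $U$ have a head. The partition function is $Z=Z_{\{1,\dots,n\}}$.

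**Lemma 1.** *Suppose the weight of a tree is a product over its $m$th-order factors, and the weight of a factor depends only on its description. Then these weights are given by a scanning model of width at most $m|M|^{m+1}|\Sigma|^m$.*

**Proof.** Consider a right automaton that is about to read $j$. Its state holds the head word, the last $m-1$ dependent words (or all of them, if there are fewer), and the values of $\mu$ on the segments into which these positions cut $x_0\cdots x_{j-1}$. This gives the stated number of states. The start state of $i$ is determined by the sentence.

Skipping $j$ has weight $1$ and multiplies the last segment value by $\mu(x_j)$. When $j$ is taken, the state, the word $x_j$ and the value $\mu(x_{j+1}\cdots x_n)$ make up the description of the new factor. The transition carries the weight of that factor. The new state records $x_j$ and an empty last segment. If this makes $m$ recorded dependents, the oldest is merged with the two segments around it.

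All final weights are $1$. Left automata are symmetric. ∎

## 3 Exact Non-projective Parsing

**Theorem 2.** *For any scanning model of width $q$ and any $U$, the value $Z_U$ can be computed with $n^{O(q)}$ ring additions, subtractions and multiplications.*

The proof has three steps. We write $Z_U$ as a coefficient of a determinant, make that determinant banded, and extract the coefficient from left to right.

### 3.1 A Determinant for Higher-Order Models

Let $D$ be the diagonal matrix with entries $F_i$, and let $J_{ij}=z_j\,\partial F_i/\partial z_j$.

**Lemma 2.** *$Z_U$ is the coefficient of $z^U$ in $\det(D-J)$.*

**Proof.** Write $\delta_i$ for the $i$th unit row vector. Row $i$ of $D-J$ is

$$\sum_S\omega_i(S)\,z^S\Big(\delta_i-\sum_{j\in S}\delta_j\Big).$$

The determinant is linear in each row, so

$$\det(D-J)=\sum_{S_0,\dots,S_n}\det(I-E)\prod_i\omega_i(S_i)\,z^{S_i},$$

where $E$ is the adjacency matrix of the graph with arcs $i\to j$ for $j\in S_i$.

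A term contributes to $z^U$ only if the sets $S_i$ partition $U$. In that case every vertex has in-degree at most one, so the cycles of the graph are pairwise disjoint. The permutations contributing to $\det(I-E)$ correspond to subsets of these cycles, and each chosen cycle contributes a factor $-1$. Hence $\det(I-E)$ is $1$ if the graph has no cycle and $0$ otherwise. ∎

### 3.2 Making the Determinant Banded

Differentiating $F_i$ gives $J_{ii}=0$ and

$$J_{ij}=\begin{cases}(\bar a_iu_i)\;a_i\,C_{i+1}\cdots C_{j-1}\;z_jB_jv_j,& j>i,\\[2pt](a_iv_i)\;\bar a_i\,\bar C_{i-1}\cdots\bar C_{j+1}\;z_j\bar B_ju_j,& j<i.\end{cases}$$

The long products can be unrolled with auxiliary unknowns. For each $j$, take a scalar $\xi_j$ and column vectors $\rho_j,\lambda_j$ of length $q$, with $\rho_{n+1}=\lambda_{-1}=0$. Let $H$ be the coefficient matrix of the following linear forms, which are its rows indexed by $\xi_j$, $\rho_j$ and $\lambda_j$ respectively:

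$$\begin{aligned}&F_j\,\xi_j-(\bar a_ju_j)\,a_j\rho_{j+1}-(a_jv_j)\,\bar a_j\lambda_{j-1},\\&\rho_j-C_j\rho_{j+1}-z_jB_jv_j\,\xi_j,\\&\lambda_j-\bar C_j\lambda_{j-1}-z_j\bar B_ju_j\,\xi_j.\end{aligned}$$

The submatrix on the $\rho$'s and $\lambda$'s is a direct sum of two triangular matrices with unit diagonal. Setting the last two forms to zero gives

$$\rho_{i+1}=\sum_{j>i}C_{i+1}\cdots C_{j-1}\,z_jB_jv_j\,\xi_j,$$

and the mirror expression for $\lambda_{i-1}$. Substituting these into the first form yields the rows of $D-J$. So $D-J$ is the Schur complement of a submatrix of determinant $1$, and

$$\det H=\det(D-J).$$

Now group the rows and columns by position. Then $H$ is block tridiagonal, with blocks of size $p=2q+1$.

**Lemma 3.** *There are unit vectors $\iota$ (a row) and $\tau$ (a column), and matrices $T_j(z_j,Y,V)$ of order $4^p$, such that*

$$\det H=\iota\;T_0(z_0,u_0,v_0)\cdots T_n(z_n,u_n,v_n)\;\tau .$$

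*Here $Y$ and $V$ are vectors of $q$ variables. The entries of $T_j$ are polynomials of degree at most $2$ in $Y$ and at most $2$ in $V$. They depend only on the data of position $j$, and can be tabulated with $2^{O(q)}$ operations.*

**Proof.** Expand $\det H$ over permutations, choosing a column for each row in order. Just before block row $j$, every column in the blocks up to $j-2$ must have been used, and no column beyond block $j$ has been. The state is the set of used columns in blocks $j-1$ and $j$.

Block row $j$ chooses $p$ unused columns from blocks $j-1$, $j$ and $j+1$, and must exhaust block $j-1$. The number of new inversions is determined by the state and these choices, since the columns in earlier blocks precede all the chosen ones. Let each entry of $T_j$ be the signed sum of the products that lead from one state to another, with $Y,V$ written for $u_j,v_j$. These sums can be built one row at a time over subsets of the $3p$ columns.

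The vector $\iota$ selects the state in which an imaginary block $-1$ is full and block $0$ is empty. The vector $\tau$ selects the state in which block $n$ is full and an imaginary block $n+1$ is empty.

Within block row $j$, the vector $u_j$ occurs only in row $\xi_j$ and column $\xi_j$, and it occurs linearly in each entry. A product uses at most one entry from that row and one from that column, so its degree in $Y$ is at most $2$. The same holds for $V$. ∎

### 3.3 Extracting the Coefficient

The product in Lemma 3 is not yet local, because $v_j$ depends on all later variables and $u_j$ on all earlier ones. We treat $v_j$ symbolically, and we keep track of all low-degree monomials in $u_j$.

Define row vectors of polynomials by

$$P_0(V)=\iota,\qquad P_{j+1}(V)=P_j(C_jV)\;T_j(z_j,u_j,V).$$

Then $P_j$ involves only $V$ and $z_0,\dots,z_{j-1}$, and its degree in $V$ is at most $2j$. Since $v_{j-1}=C_jv_j$ and $v_n=b$, we have $\det H=P_{n+1}(b)\,\tau$.

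For a monomial $g$ in $q$ variables, let $\Phi_j[g](V)$ be the coefficient of $z^{U\cap\{0,\dots,j-1\}}$ in $g(u_j)\,P_j(V)$. The algorithm in Figure 1 computes these coefficients. In it, $\chi_j=1$ if $j\in U$, and $\chi_j=0$ otherwise.

> **partition**$(U)$
>
> 1. $\Phi_0[g]=g(\bar b)\,\iota$ for each monomial $g$ of degree at most $2(n+1)$
> 2. for $j:0\cdots n$
> 3. &emsp;for each monomial $g$ of degree at most $2(n-j)$
> 4. &emsp;&emsp;expand $g(\bar C_jY)\,T_j(z_j,Y,V)=\sum_h h(Y)\,G_h(z_j,V)$ over monomials $h$
> 5. &emsp;&emsp;$\Phi_{j+1}[g]=$ coefficient of $z_j^{\chi_j}$ in $\sum_h\Phi_j[h](C_jV)\,G_h(z_j,V)$
> 6. return $\Phi_{n+1}[1](b)\,\tau$

Figure 1: Exact summation over non-projective forests.

**Proof of Theorem 2.** Line 1 is correct because $u_0=\bar b$. Since $u_{j+1}=\bar C_ju_j$, the expansion in line 4 gives

$$g(u_{j+1})\,P_{j+1}(V)=\sum_h h(u_j)\,P_j(C_jV)\,G_h(z_j,V).$$

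Neither $C_j$ nor $G_h$ contains $z_0,\dots,z_{j-1}$. Extracting the coefficient in those variables, and then in $z_j$, gives line 5. Each $h$ has degree at most $\deg g+2$, so $\Phi_j[h]$ has already been computed. By Lemmas 2 and 3, line 6 returns $Z_U$.

Each table $\Phi_j$ holds at most $4^p(2n+3)^{2q}$ ring elements. The expansions and linear substitutions take a number of operations polynomial in this quantity, with powers of $z_j$ above the first discarded. The total is $n^{O(q)}$. ∎

Each pass of the outer loop applies a linear map to the table. The entries of this map are polynomials of degree $O(n+q)$ in the data of one position, with integer coefficients of polynomial length. Hence, over the integers or rationals, all intermediate numbers have length polynomial in $n$, $q$ and the input length. Over a polynomial ring, the degrees are polynomially bounded as well.

### 3.4 Recovering a Tree

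The sum in Figure 1 has cancellations, so back-pointers do not yield a tree. Fixing many arbitrary arcs could also increase the width without bound. We avoid both problems by fixing arcs from the root downward.

**Lemma 4.** *Suppose the entries of a scanning model are polynomials in $t_1,\dots,t_d$ with nonnegative integer coefficients, and the monomial $t^\phi$ occurs in $Z$. Then a tree whose weight contains $t^\phi$ can be found with $O(n^2)$ calls to Theorem 2, each at width at most $2q+1$.*

**Proof.** We grow a partial tree from $0$. Each attached word is either *finished*, meaning that its dependents are fixed, or *open*. Let $U$ be the set of unattached words.

Add an idle state that skips every word with weight $1$, takes none, and has final weight $1$. Start both automata of each finished word in this state. The forests counted by $Z_U$ then correspond exactly to the completions of the partial tree, because all their roots are already attached. So the total weight of the completions is $Z_U$ times the known weights of the finished words.

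Choose an open word $i$, and start its automata in a private copy of the original $q$ states. For each $j\in U$ in turn, we decide whether $j$ is a dependent of $i$. Setting the skip matrix of $j$ to zero in the private copy forces the arc $i\to j$. Setting its take matrix to zero forbids the arc. The total weights of the two options add up to the current total, so one of them still contains $t^\phi$, and we keep that option.

After all these decisions, $i$ becomes finished, its dependents become open, and the private copy is released. When no open word remains, the total weight is still nonzero, so $U$ is empty. ∎

The same private copy gives the total weight of the trees that contain a given arc, and hence the marginal of that arc.

## 4 Online Learning and Exact Inference

**Proof of Theorem 1.** Work over $\mathbb Z[t_1,\dots,t_d]$, and give each factor the weight $\prod_r t_r^{f_r}$. By Lemma 1, this is a scanning model of constant width. Since $d$ is fixed, ring operations take polynomial time. The coefficient of $t^\phi$ in $Z$ is the number of trees with feature vector $\phi$, which proves part 1.

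There are at most $(n+1)^d$ feature vectors. Among those with nonzero coefficient, choose one that maximizes $\mathbf w\cdot\phi$, and apply Lemma 4. This proves part 2. For part 3, substitute $t_r=e^{w_r}$ in $Z$ and in the corresponding sum for each arc. ∎

The algorithm depends on the features but not on their weights, so it can be used throughout training. Suppose a unit vector separates the training data with margin $\gamma$, and the feature vectors of any two trees for one sentence differ by at most $R$ in norm. With exact inference, the structured perceptron makes at most $R^2/\gamma^2$ mistakes (Collins, 2002). With approximate inference this guarantee can fail (Kulesza and Pereira, 2007). Theorem 1 attains it in polynomial time per sentence for every fixed finite-state sibling feature set.

If the factor scores are integers of absolute value at most $W$, or $-\infty$, one variable is enough. Use the weight $t^{s+W}$ for score $s$, and $0$ for $-\infty$. When these weights form a scanning model of width $q$, the highest power of $t$ in $Z$ gives the best score. A best tree is then found in time $n^{O(q)}(W+1)^{O(1)}$. Appendix A shows that this exponent has the right order.

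**Theorem 3.** *Assuming ETH, no algorithm finds a best tree in time $g(q)\,n^{o(q)}$ for any computable $g$. This holds even for second-order models with scores in $\{0,1,-\infty\}$, given as scanning models of width $q$.*

## 5 Approximate Parsing with Continuous Features

Neural parsers score a factor by applying a function to contextual word vectors, for example a triaffine form (Zhang et al., 2020). Such scores need not be finite-state.

Suppose an arbitrary encoder supplies rational vectors $e_0,\dots,e_n\in[-1,1]^r$, and let $e_-$ be a fixed rational vector in the same cube. Let

$$s(i,k,j)=\Psi(e_i,e_k,e_j),$$

with one function $\Psi$ for each direction. The dimension $r$ and the two functions are fixed. The running times below are also polynomial in the bit length of the vectors.

**Theorem 4.**

1. *If the functions $\Psi$ are Lipschitz, then for each fixed $\varepsilon>0$ a tree whose score is within $\varepsilon n$ of the optimum can be found in polynomial time.*
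2. *Suppose the functions $\Psi$ are polynomials with rational coefficients. Consider the sum of $e^{s(x,y)}$ over the trees in which each head has at most $\Delta\ge1$ dependents on each side. For $0<\varepsilon<1$, this sum can be approximated within a factor $1\pm\varepsilon$ in time $n^{(\Delta\log(2n/\varepsilon))^{O(1)}}$.*

Part 2 is quasi-polynomial when $\Delta$ is polylogarithmic and $\varepsilon$ is inverse polynomial.

**Proof.** For part 1, round the vectors to a fixed grid, and round the finitely many resulting scores to rationals. A fine enough grid changes each factor score by at most $\varepsilon/2$. The grid points form a finite vocabulary, so Theorem 1 finds a best tree for the rounded scores. Every tree score changes by at most $\varepsilon n/2$, so this tree is within $\varepsilon n$ of the optimum.

For part 2, note that $\Psi$ is bounded on the cube. Truncating the exponential series therefore gives a polynomial $Q$ of degree $\kappa=O(\log(2n/\varepsilon))$ that approximates $e^\Psi$ within a factor $1\pm\varepsilon/(2n)$. Using $Q$ as the factor weight changes each tree weight by a factor within $1\pm\varepsilon$.

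It remains to express these weights as a scanning model. The states are triples $(c,\alpha,\beta)$. Here $0\le c\le\Delta$, the vector $\alpha\in\mathbb N^r$ has entries at most $(\Delta-c)\kappa$, and $\beta\in\mathbb N^r$ has entries at most $\kappa$.

Suppose head $i$ has taken $c$ dependents on the current side, the last being $k$, with accumulated weight $\omega$. We maintain the invariant that coordinate $(c,\alpha,\beta)$ of its state vector equals $\omega\,e_i^\alpha e_k^\beta$, and that the coordinates with other counts are zero. The start vector has $c=0$, $k=-$ and $\omega=1$. Skipping is the identity.

After $j$ is taken, coordinate $(c+1,\alpha,\beta)$ must equal

$$\omega\;Q(e_i,e_k,e_j)\;e_i^\alpha e_j^\beta .$$

Expanding $Q$ writes this as a linear combination of the old coordinates, with coefficients that depend only on $e_j$. This defines the take matrix, which sends the coordinates with $c=\Delta$ to zero. The final vector sums the coordinates $(c,0,0)$. The width is at most $(\Delta+1)(\Delta\kappa+1)^{2r}$, and Theorem 2 applies. ∎

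## 6 Secondary Parents and Grandparents

McDonald and Pereira also allow a word to have several heads. A parse is then an acyclic graph in which $0$ has no head and every other word has at least one. Each head scores its dependents with second-order factors, as before. Here, fixing the model does not remove the hardness.

**Theorem 5.** *There is one finite-state second-order model, with scores in $\{-1,0,1\}$, for which finding the best acyclic dependency graph is NP-hard.*

A different extension keeps the tree constraint and scores triples $(g,i,j)$, where $g$ is the head of $i$ and $i$ is the head of $j$. If the features see only the *word* at $g$, Theorem 1 continues to hold.

To see this, label each word with the symbol of its head. The automata of $i$ remember both the label of $i$ and the word $x_i$, and they may take only words labeled $x_i$. Each tree has exactly one consistent labeling. Pass $j$ of Figure 1 is a linear map that depends only on the data of position $j$. Replacing that map by its sum over the labels of $j$ therefore sums over all labelings. To recover a tree, fix the labels one at a time and then apply Lemma 4.

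A single test on the *position* of $g$ changes the complexity.

**Theorem 6.** *There is one grandparent model for which finding the best tree is NP-hard. Its scores are in $\{-1,0\}$, and they depend only on $x_i$, $x_j$ and whether $g=j-1$.*

Theorems 5 and 6 are proved in Appendices B and C.

## 7 Discussion

For any fixed finite-state sibling model, exact inference over all non-projective trees takes time polynomial in the length of the sentence. Unless P = NP, every hardness reduction for such models must therefore let the feature set grow with the instance. Secondary parents and positional grandparent features are hard in a stronger sense, since one model suffices.

These are complexity results, and they do not give a practical parser. For a lexicalized model the bound in Lemma 1 is enormous, and Theorem 3 indicates that a large exponent is unavoidable in the worst case. We have not treated features with unbounded values, and we have not classified all factor shapes. It also remains open whether the approximation in Theorem 4(1) can be achieved with an exponent independent of the model and of $\varepsilon$.

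## A The Exponent Must Grow Linearly with the Width

We prove Theorem 3 by a reduction from colored clique.

**Colored clique:** The input is a graph with $K$ independent color classes, each with vertices numbered $1,\dots,N$. The question is whether it has a clique with one vertex of each color. Under ETH, this cannot be decided in time $g(K)N^{o(K)}$ for any computable $g$. This is the lower bound of Chen et al. (2006) for clique, applied to $K$ copies of the vertex set.

**Reduction:** The vocabulary contains $\#$, and symbols $h_c,0_c,1_c$ for each color $c$. The sentence begins with $N$ copies of each $h_c$. For each edge, joining vertex $a$ of color $c$ to vertex $a'$ of color $c'$, we then write $\#$ followed by the *block*

$$1_c^{\,a}\;0_c^{\,N-a}\;1_{c'}^{\,a'}\;0_{c'}^{\,N-a'}.$$

A final $\#$ ends the sentence, so $n=O(K^2N^3)$. The scores are as follows.

- A factor $(0,k,j)$ scores $1$ if $x_k=x_j=\#$ and no $\#$ lies between them. Other factors headed by $0$ score $0$.
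- A factor $(i,k,j)$ with $i<j$, $x_i=h_c$ and $x_j\in\{0_c,1_c\}$ scores $0$ if $k=-$. It also scores $0$ if $x_k=x_j$ and a $\#$ lies between $k$ and $j$.
- All other factors score $-\infty$.

The root needs two states, which record whether its last dependent is the most recent $\#$. Each color needs a start state and four more, which record the bit last taken and whether a $\#$ has been passed since. With an idle state for all remaining automata, the width is $q=5K+3$.

**Claim:** *The best score is $\binom K2$ if the clique exists, and is smaller otherwise.*

**Proof:** In a tree of finite score, every $\#$ is attached to the root. The score is therefore the number of blocks in which no word is attached to the root. Call these blocks *selected*.

Each copy of $h_c$ takes at most one word per block, and all the words it takes have the same bit. A selected block that involves color $c$ has $N$ words of that color, so each copy of $h_c$ takes exactly one of them. The vertex $a$ encoded in that block thus equals the number of copies of $h_c$ that take the bit $1$. Hence all selected blocks agree on the vertex of each color. There can be at most $\binom K2$ of them, with equality only if their edges form a clique.

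Conversely, given a clique, let the $r$th copy of $h_c$ take the $r$th word of color $c$ in each clique block involving $c$. Attach everything else to the root. This tree scores $\binom K2$. ∎

An algorithm with running time $g(q)n^{o(q)}$ would therefore contradict ETH.

## B Fixed-Model Parsing with Secondary Parents Is NP-hard

We prove Theorem 5 by a reduction from 3-partition. The synchronization idea follows reductions for shuffle problems (Warmuth and Haussler, 1984).

**3-partition:** The input consists of $3t$ positive integers in unary, with sum $tB$. The question is whether they can be split into $t$ triples, each of sum $B$. This is NP-complete (Garey and Johnson, 1979).

**Reduction:** The symbols are $\#$, $e$, and ${!c}$ and ${?c}$ for $c\in\{S,W,D,F\}$. The four letters stand for start, work, done and finish. We call $e$ and the senders ${!c}$ *events*, and we call each ${?c}$ a *port*. Write $[c]$ for the two-word string ${?c}\;e$, which waits for a signal $c$.

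The sentence consists of *threads* separated by $\#$. The first is the master thread

$$\big(({!S})^3\,({!W})^B\,[D]^B\,[F]^3\big)^t,$$

made of $t$ rounds. It is followed, for each input integer $s$, by an item thread

$$[S]\,\big([W]\;{!D}\big)^s\;{!F}.$$

A *thread arc* goes from an event or port to the nearest event on its right in the same thread. Such an arc spans at most two positions. A factor $(i,k,j)$ scores:

- $1$ if $i\to j$ is a thread arc;
- $0$ if $i=0$ and $x_j$ is not a port;
- $0$ if $x_i={!c}$, $x_j={?c}$, and $k$ is either $-$ or not a port;
- $-1$ otherwise.

This model is finite-state and does not depend on the instance. Let $L$ be the number of possible thread arcs.

**Claim:** *Some acyclic dependency graph scores $L$ iff a 3-partition exists.*

**Proof:** A graph of score $L$ contains all thread arcs and has no negative factor. Each port ${?c}$ needs a head, which must be a sender ${!c}$.

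All ports ${?c}$ lie on the same side of any sender ${!c}$. The only other possible dependent of that sender is the next event in its own thread, which does not lie between two of these ports. A sender with two ports as dependents would therefore have two of them as adjacent siblings, giving a negative factor. So distinct waits have distinct senders.

Take a topological order, and cut it just after the last event of round $r$ of the master. Before the cut, the master has sent exactly $3r$ signals $S$ and $rB$ signals $W$. It has received $3r$ signals $F$ and $rB$ signals $D$. Thus at most $3r$ items have started and at least $3r$ have finished. So exactly $3r$ have started, and all of them have finished.

The total size of these items is at most $rB$, by the count of $W$, and at least $rB$, by the count of $D$. The items added between successive cuts therefore form triples of sum $B$.

Conversely, given a 3-partition, order the events round by round. In each round, place the master's sends first, then the three item threads, then the master's waits. Match senders to ports within the round, and place each port just before its event. Add all thread arcs, and attach the first word and every $\#$ to the root. Place the root first in the order and the $\#$'s last. All arcs point forward in this order, every word has a head, and the score is $L$. ∎

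## C Fixed-Model Parsing with Grandparent Positions Is NP-hard

We prove Theorem 6 by a reduction from bin packing.

**Bin packing:** The input consists of positive item sizes and $t$ bins of capacity $B$, all in unary. The question is whether the items fit into the bins. This is NP-complete (Garey and Johnson, 1979).

**Reduction:** The vocabulary is $\{A,a,b,\#\}$. Write $A\,a^s$ for each item of size $s$, and then write $(\#\,b^B)^t$. Let $j$ be a word with head $i$, and let $g$ be the head of $i$ when $i\ne0$. The word $j$ scores $0$ in the following cases, and $-1$ otherwise:

- $i=0$ and $x_j\in\{A,\#,b\}$;
- $x_i=A$ and $x_j=b$;
- $\{x_i,x_j\}=\{a,b\}$ and $g=j-1$.

**Claim:** *Some tree scores $0$ iff the items fit.*

**Proof:** Take a tree of score $0$, and consider an item at positions $\ell,\dots,\ell+s$, with $x_\ell=A$. For $1\le r\le s$, let $\beta_r$ be the head of $\ell+r$. By the third rule, $\beta_r$ is a $b$ whose own head is $\ell+r-1$.

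For $r\ge2$ that head is an $a$. Applying the third rule to $\beta_r$ then gives $\beta_{r-1}=\beta_r-1$. So $\beta_1,\dots,\beta_s$ are consecutive $b$'s, and they lie in a single bin. Different items use disjoint sets of $b$'s, because the head of each $\beta_r$ belongs to its item. This gives a packing.

Conversely, given a packing, assign to each item a run $\beta_1,\dots,\beta_s$ of consecutive $b$'s in its bin, with the runs disjoint. Add the path

$$0\to\ell\to\beta_1\to\ell+1\to\beta_2\to\cdots\to\beta_s\to\ell+s,$$

and attach all remaining words to the root. The result is a tree of score $0$. ∎
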